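# Split-LDP: Optimal Regret Exponents in Locally Private Multi-Agent Reinforcement Learning with Tame Nonlinear Dynamics and Known Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ episodes of multi-agent reinforcement learning under local differential privacy (LDP). Each agent's output is a noisy reading of an unknown nonlinear function of the state and joint action. The function belongs to a tame (o-minimal) class of size polynomial in $K$, such as a fixed neural architecture with $O(\log K)$-bit weights. The noise law is known and satisfies a Lipschitz condition and a monotonicity condition.

For every such law we determine the optimal exponent of $K$ in the regret, in the worst case over architectures, with the numbers of agents, actions and stages held fixed. The exponent is $3/4$ for Gaussian and Laplace noise, $2/3$ for uniform and bounded Laplace noise, and $1$ for binary outputs. It is never $1/2$. Our algorithm sends one purely private bit per episode, and it is not computationally efficient. For networks with bounded neighborhoods and any of the four additive laws above, we also obtain $K^{3/4}$ regret with polynomial dependence on the horizon and the number of agents.

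## 1 Introduction

A team of agents that serves private users must learn from trajectories that its server never sees. The MA-LDP paper (Anonymous, 2025) studies this problem for linear mixture dynamics and states regret bounds of order $K^{3/4}$ for Gaussian, Laplace, uniform and bounded Laplace noise. It asks whether bounded noise can do better than unbounded noise. It leaves open both lower bounds and nonlinear dynamics.

These questions are connected. Once the dynamics are nonlinear, the shape of the noise changes the exponent of the optimal regret.

Two kinds of noise must be distinguished. The *output noise* perturbs an agent's next local state or reward. It may be physical, or it may be a mechanism that the agent applies before showing its output to its teammates. The *reporting noise* protects the whole trajectory from the server. We let the algorithm choose the reporting mechanism freely, and we classify the output noise. Our contributions are:

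**(a) An LDP algorithm for nonlinear dynamics.** For any finite tame class and any known additive noise whose density has bounded variation, Split-LDP has regret $\widetilde O(K^{3/4}/\sqrt\epsilon)$. The initial states may be adversarial. The architecture and the numbers of agents, actions and stages affect only the leading factor, which can be very large.

**(b) The optimal exponent for every regular noise law.** We define an index $\lambda\in[3,\infty]$ that measures how well random shifts of the noise can imitate no shift. In the worst case over tame architectures, the optimal exponent is exactly $1-1/\lambda$.

**(c) A separation between Laplace and bounded Laplace noise.** Any fixed truncation of Laplace noise lowers this exponent from $3/4$ to $2/3$. The cause is the jump in the density, and boundedness alone does not suffice.

**(d) Scaling with the number of agents.** On networks with bounded neighborhoods, the regret is $O(n^{7/4}K^{3/4})$ in the number $n$ of agents for all four noise laws. It is $O(nK^{2/3})$ for staircase noise. Here the other parameters are held fixed.

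### 1.1 Related Works

LDP reinforcement learning has been studied for tabular models (Garcelon et al., 2021; Richard, 2026) and for linear mixtures (Liao et al., 2021). Regret of order $\sqrt K$ is known for linear and generalized linear contextual bandits (Chen and Rakhlin, 2025; Chen et al., 2025). For Lipschitz rewards, the exponent tends to one as the dimension grows (Ma et al., 2025). He and Zhou (2026) treat general function classes, but with a trusted server.

The closest general theory is that of Chen and Rakhlin (2025), who bound LDP regret by a decision-estimation coefficient. That coefficient has to be evaluated for each class. We know of no earlier dimension-free regret exponent under LDP for general neural architectures. Some geometric hypothesis is needed, since small classes such as parities are hard under LDP (Kasiviswanathan et al., 2011; see also Feldman, 2017).

Our index is related to the total variation moduli of Rohde and Steinberger (2020) and Duchi and Ruan (2024). Hung (2026) finds a related distinction between binary and other responses in private signal detection.

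We use the following known tools:

- the cutting lemma (Chernikov et al., 2020);
- multiplicative weights (Littlestone and Warmuth, 1994);
- testing against convex hulls (Le Cam, 1973);
- exploration inversely proportional to the gap (Abe and Long, 1999);
- a moment-matched profile along a hidden direction (Diakonikolas et al., 2017).

Section 9 also uses the minimax decision rule of Foster et al. (2021) and coverability (Xie et al., 2023).

## 2 Preliminaries

**Multi-Agent MDP:** There are $n$ agents, a horizon $H$, and a finite joint action set $\mathcal A=\prod_i\mathcal A^i$. The state space $\mathcal S$ and the output space $\mathcal Y$ are standard Borel. A *channel* is a family $\nu=(\nu_t)_{t\in[0,1]}$ of laws on $\mathcal Y$.

At stage $h$, write $x_h=(s_h,a_h)$. Given $x_h$, the agents independently produce outputs
$$y_h^i\sim\nu_{f_h^i(x_h)},\qquad i\in[n].$$
The next state and the team reward $r_h\in[0,1]$ are known measurable functions of $(x_h,y_h^1,\dots,y_h^n)$. The channel is known. The functions $f_h^i:\mathcal S\times\mathcal A\to[0,1]$ are unknown. The main example is *additive noise*, $y_h^i=f_h^i(x_h)+\xi_h^i$.

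The agents observe $x_h$ and share a random seed. The initial state of episode $k$ may depend on the true model and on all earlier episodes. It may not depend on the random draws of episode $k$.

**Local Differential Privacy:** Each episode is a new user. From earlier messages and its own randomness, the server chooses a policy and a randomizer $\mathcal M$. It then receives only $\mathcal M(\text{trajectory})$. The algorithm is $\epsilon$-LDP if
$$\mathbb P(\mathcal M(\mathbf t)\in U)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf t')\in U)$$
for all measurable $U$ and any two trajectories $\mathbf t,\mathbf t'$. Throughout, $0<\epsilon\le1$ and $K\ge2$.

**Performance metric:** Let $V^\pi(s)$ be the expected total reward of policy $\pi$ from state $s$, and let $V^\star=\sup_\pi V^\pi$. The regret is
$$R_K=\mathbb E\sum_{k=1}^K\big(V^\star(s_{k,1})-V^{\pi_k}(s_{k,1})\big).$$

## 3 LDP for Nonlinear MARL

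For a signed measure, $\|\cdot\|_1$ denotes its total variation norm.

**Assumption 1 (Regular channel).** *There are $L,\kappa>0$ and a measurable $T:\mathcal Y\to[0,1]$ such that, with $v(t)=\int T\,d\nu_t$,*
$$\|\nu_t-\nu_u\|_1\le L(t-u),\qquad v(t)-v(u)\ge\kappa(t-u)\qquad(0\le u\le t\le1).$$

Necessarily $\kappa\le L/2$. Additive noise is regular whenever its density has bounded variation: take $L$ to be that variation and $T$ to be the logistic function. The Bernoulli channel is also regular.

**Assumption 2 (Tame classes).** *Each $f_h^i$ lies in a known class $\{f_\theta:\theta\in\Theta\}$ of measurable $[0,1]$-valued functions, where $\Theta\subset\mathbb R^p$ is finite. The class may depend on $(i,h)$. There is a set $E\subset\mathbb R^p\times\mathbb R^{p'}$, definable in an o-minimal expansion of the real field, such that every level set $\{\theta\in\Theta:f_\theta(x)>t\}$ equals $\{\theta\in\Theta:(\theta,e)\in E\}$ for some $e$.*

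We call $E$ the *architecture*. Every semialgebraic set qualifies. For a fixed network built from ReLU, sigmoid, tanh or softmax units, take $E=\{(\theta,(x,t)):f_\theta(x)>t\}$ (Wilkie, 1996; Kratsios et al., 2026).

**Definition 1 (Masking index).** *For $\alpha,q\in(0,1]$, let*
$$\omega(\alpha,q)=\inf\Big\|\sum_t\rho(t)\nu_t-\nu_m\Big\|_1 .$$
*The infimum is over $m\in[0,1]$ and finitely supported laws $\rho$ on $[0,1]$ with $\rho\{t:|t-m|\ge\alpha\}\ge q$. A number $\lambda\ge3$ is* admissible *if, for some $c_\lambda>0$,*
$$\omega(\alpha,q)\ge c_\lambda\,\alpha^{\lambda/2}q^{(\lambda-1)/2}\qquad\text{for all }\alpha,q. \tag{1}$$
*The index $\lambda(\nu)$ is the infimum of the admissible numbers, or $\infty$ if there are none.*

The exponents in (1) have a simple motivation. Suppose an action looks worse by about $\alpha$ but is better by about $\alpha$ on a hidden $q$-fraction of states. Ignoring it costs $Kq\alpha$. Detecting it from the marginal law of the output costs about $\alpha/(\epsilon\omega)^2$. Condition (1) controls the smaller of these two costs.

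## 4 Split-LDP Algorithm

The server keeps weights on $\Theta$. A private message cannot accurately score every parameter, so the server groups the parameters into cells. The next lemma provides a grouping that works at every state at once.

**Lemma 1 (Splitting).** *Under Assumption 2 there is a number $N$, depending only on $E$, with the following property. For every law $\mu$ on $\Theta$ there are weights $\beta_B\ge0$ on subsets $B\subseteq\Theta$ such that*
$$\sum_B\beta_B=N,\qquad\sum_{B\ni\theta}\beta_B=1\quad\text{for all }\theta.$$
*There are also measurable $[0,1]$-valued functions $m,g_B^+,g_B^-$ with $g_B^++g_B^-\le1$ such that, for every $x$:*

1. *If $g_B^+(x)>0$, then $f_\theta(x)\ge m(x)$ for all $\theta\in B$. If $g_B^-(x)>0$, then $f_\theta(x)\le m(x)$ for all $\theta\in B$.*
2. *For the probability vector $p_B=\beta_B\mu(B)$, we have $\sum_Bp_Bg_B^+(x)=\sum_Bp_Bg_B^-(x)=1/4$.*

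*These functions depend on $x$ only through $(f_\theta(x))_{\theta\in\Theta}$.*

The proof is in Appendix A. We use $m(x)$ as the prediction of $f(x)$.

A *test* is a jointly measurable family $\chi_m:\mathcal Y\to[-1,1]$, $m\in[0,1]$. Its *response* is
$$F_\chi(m,t)=\int\chi_m\,d(\nu_t-\nu_m).$$
With $m$ and $g_B^\pm$ evaluated at $x$, the score of cell $B$ is
$$S_B(x,y)=(g_B^+-g_B^-)\big(T(y)-v(m)\big)+(1-g_B^+-g_B^-)\frac\kappa L\Big(\chi_m(y)-\int\chi_m\,d\nu_m\Big). \tag{2}$$
It lies in $[-1,1]$.

A quarter of the weight bets that the prediction is too low, and a quarter bets that it is too high. These bets cancel on average. The remaining half only bets that the prediction is wrong. The output noise determines how much this last bet can earn.

> **Algorithm 1: Split-LDP**
>
> Set $\tau=\tanh(\epsilon/2)$. For each $(i,h)$, let $\mu_h^i$ be uniform on $\Theta$. For user $k=1,\dots,K$:
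>
> 1. The server applies Lemma 1 to each $\mu_h^i$ and broadcasts the results, including the predictions $m_h^i$.
> 2. A policy $\pi_k$, a test $\chi_k$ and a step size $\eta_k\in[0,1]$ are chosen.
> 3. Independently, the server draws $(i,h)$ uniformly. It then draws a cell $B$ for that pair with probability $\beta_B/N$.
> 4. *User sub-routine.* The agents run $\pi_k$. Agent $i$ sends a bit $Z\in\{-1,1\}$ with mean $\tau S_B(x_h,y_h^i)$.
> 5. *Server sub-routine.* The server multiplies $\mu_h^i(\theta)$ by $e^{\eta_kZ}$ for $\theta\in B$ and renormalizes.

**(Line 2.)** Put
$$\Lambda=nHN\log(3|\Theta|),\qquad W=nH^2L .$$
Fix an admissible $\lambda$. We may assume $\Lambda\le\epsilon^2K$, since otherwise our regret bounds are trivial. Let $\gamma$ be the smallest power of two that is at least $(\Lambda/\epsilon^2K)^{1/\lambda}$. Let $\mathcal D=\{\gamma,2\gamma,4\gamma,\dots,1\}$.

Let $\hat Q_h$ and $\hat V_h$ be the optimal value functions of the model that has $m_h^i$ in place of $f_h^i$. Define the gaps $\Delta_h(s,a)=\hat V_h(s)-\hat Q_h(s,a)$. The policy $\pi^\alpha$ plays uniformly among the joint actions with $\Delta_h(s,a)\le4W\alpha$.

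The server draws each scale $\alpha\in\mathcal D$ with probability $\gamma/(2\alpha)$. It then uses the policy $\pi^\alpha$, the test of Lemma 3 below, and the step size
$$\eta_\alpha=\sqrt{\alpha\Lambda/(\gamma K)}\le1.$$
With the remaining probability it uses $\alpha=0$ and $\eta=0$.

## 5 Main Results

We first show that the response of the chosen test cannot be large for long.

**Lemma 2 (Privacy and progress).** *Under Assumptions 1 and 2, and for any rule in line 2, Split-LDP is $\epsilon$-LDP and*
$$\mathbb E\sum_k\eta_k\sum_{i,h}F_{\chi_k}\big(m^i_{k,h}(x_{k,h}),f_h^i(x_{k,h})\big)\le\frac{6LnH}{\kappa\epsilon}\Big(\Lambda+\mathbb E\sum_k\eta_k^2\Big).$$

The proof is in Appendix B. Next, admissibility supplies tests with a large response.

**Lemma 3 (Tests).** *Under Assumption 1, let $\lambda$ be admissible and $0<\gamma\le\alpha\le1$. Put $\phi_\alpha=c_\lambda\alpha^{3/2}\gamma^{(\lambda-3)/2}$. There is a test with*
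$$F_\chi(m,t)\ge\phi_\alpha\big(\mathbf 1\{|t-m|\ge2\alpha\}-2\gamma/\alpha\big)\qquad\text{for all }m,t.$$

The proof is in Appendix C. We can now state the upper and lower bounds.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, let $\lambda$ be admissible. Split-LDP is $\epsilon$-LDP, sends one bit per episode to the server, and satisfies*
$$R_K\le C\,n^2H^3|\mathcal A|^H\,(\Lambda/\epsilon^2)^{1/\lambda}\,K^{1-1/\lambda}\log K,$$
*where $C$ depends only on $L,\kappa,c_\lambda$.*

**Theorem 2 (Lower bound).** *Under Assumption 1, let $\lambda=3$ or $3<\lambda<\lambda(\nu)$. There are a semialgebraic architecture and constants $c,C>0$, depending only on $\nu$ and $\lambda$, with the following property. For each $\epsilon$ and infinitely many $K$, there is a class with this architecture and $|\Theta|\le K^C$ on which every $\epsilon$-LDP algorithm has worst-case regret*
$$R_K\ge c\,\epsilon^{-2/\lambda}K^{1-1/\lambda}.$$
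*The instances have $n=H=1$, two actions, and i.i.d. initial states with a known law. For $\lambda=3$, every $K\ge2/\epsilon^2$ qualifies.*

The proofs are in Appendices D and E. Without privacy, these hard instances admit regret $O(\sqrt{K\log K})$ by EXP4 (Auer et al., 2002).

Call an exponent $e$ *achievable* for $\nu$ if, for every fixed $E,n,H,\mathcal A,\epsilon$ and $C$, the minimax LDP regret is $O(K^e)$ uniformly over problems with $|\Theta|\le K^C$. The two theorems give the following classification.

**Corollary 1.** *For every regular channel, the infimum of the achievable exponents is $1-1/\lambda(\nu)$.*

## 6 Gaussian and Laplace Noise (Unbounded Support)

In this section and the next, the noise is additive and its density $\varphi$ has bounded variation. Call $\varphi$ *smooth* if it is absolutely continuous and $\varphi'$ has bounded variation. The Gaussian and Laplace densities are smooth in this sense.

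**Theorem 3.** *For every such $\varphi$, some test has $F_\chi(m,t)\ge c(t-m)^2$ with $c>0$, and $4$ is admissible. If $\varphi$ is smooth, then $\lambda(\nu)=4$.*

The proof is in Appendix F. The rate $K^{3/4}/\sqrt\epsilon$ therefore extends from linear mixtures to tame dynamics with additive noise, and no moment assumption is needed. For Gaussian and Laplace noise, no smaller exponent works for all architectures.

## 7 Uniform and Bounded Laplace Noise

The bounded Laplace density is the Laplace density restricted to a symmetric interval and renormalized. Like the uniform density, it jumps at the ends of its support.

**Theorem 4.** *If $\varphi$ has a jump, then some test has $F_\chi(m,t)\ge c|t-m|$ with $c>0$, and $3$ is admissible.*

The proof is in Appendix F. For these laws, Theorems 1 and 2 match at $(K/\epsilon)^{2/3}$, up to logarithms and factors independent of $K$ and $\epsilon$.

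## 8 Comparison of Regret for Different Noise Laws

**Theorem 5.**

1. *For $\beta\in[3/2,2]$, additive noise with density proportional to $(1-y^2)_+^{\beta-1}$ has index $2\beta$.*
2. *The Bernoulli channel has index $\infty$.*
3. *The channel that outputs two independent Bernoulli$(t)$ bits has index $4$.*

The proof is in Appendix F. Table 1 also includes the staircase mechanism of Geng and Viswanath (2016), whose density has jumps.

| Output noise | Support | Index | Optimal exponent |
|---|---|---|---|
| Gaussian, Laplace | Unbounded | $4$ | $3/4$ |
| Uniform, bounded Laplace | Bounded | $3$ | $2/3$ |
| Staircase | Unbounded | $3$ | $2/3$ |
| $(1-y^2)_+^{\beta-1}$, $3/2\le\beta\le2$ | Bounded | $2\beta$ | $1-1/(2\beta)$ |
| Two coin flips | Finite | $4$ | $3/4$ |
| One coin flip | Finite | $\infty$ | $1$ |

*Table 1: Optimal regret exponents, in the worst case over tame architectures.*

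These differences already appear for shallow networks, and for all sufficiently large $K$.

**Theorem 6.** *Let $d\ge2$ and $K\ge2/\epsilon^2$. There are instances as in Theorem 2 in which $f$ is a known constant for one action. For the other action, $f$ is a ReLU network with $d+1$ inputs and one hidden layer of $d+3$ units. With $c>0$ depending only on $d$ and $\nu$, every $\epsilon$-LDP algorithm has worst-case regret at least*

1. *$cK(\epsilon^2K)^{-1/3}$ for any regular channel;*
2. *$cK(\epsilon^2K)^{-1/4-1/d}$ for smooth additive noise;*
3. *$cK(\epsilon^2K)^{-1/d}$ for the Bernoulli channel.*

The proof is in Appendix E. For $d>12$, the same architecture thus has polynomially larger regret with Laplace noise than with any fixed bounded Laplace noise.

**Remark 1.** Additive noise with bounded support cannot give pure differential privacy, because two shifts have different supports. We therefore do not use the $(\epsilon,0)$ guarantee stated for bounded Laplace noise by Anonymous (2025). Our guarantee against the server comes entirely from the bit $Z$. An agent that also wants each output to be a purely private release of $f_h^i(x_h)$ can use staircase noise and keep the exponent $2/3$.

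## 9 Scaling with the Number of Agents

The factor $|\mathcal A|^H$ in Theorem 1 can be avoided on networks. In a *network model*, the state is $(s^1,\dots,s^n)$ and $s^i_{h+1}=y_h^i$. Each agent has at most $A$ actions. The functions in agent $i$'s classes depend only on the states and actions of a known set of at most $b$ agents.

**Theorem 7.** *Consider a network model that satisfies Assumption 2 and has additive noise with a density of bounded variation. Write $N'=N\log(3|\Theta|)$. With suitable rules in line 2, Split-LDP satisfies the following bounds, where $C$ depends only on the noise.*

*(a) If the density has a jump or has finite Fisher information, then*
$$R_K\le C\big((1+L)A\big)^{b/2}\,n^{7/4}H^{13/4}\,(N'/\epsilon^2)^{1/4}K^{3/4}.$$

*(b) If the density has a jump and $\nu_t\le e^{\epsilon_0}\nu_u$ for all $t,u\in[0,1]$, then*
$$R_K\le C\,(e^{\epsilon_0}A)^{2b/3}\,nH^2\,(N'/\epsilon^2)^{1/3}K^{2/3}.$$

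The proof is in Appendix G. Part (a) covers Gaussian, Laplace, uniform and bounded Laplace noise. Part (b) covers staircase noise.

## 10 Discussions

**Conclusions.** For tame nonlinear dynamics with a known regular channel, a single index of the channel determines the worst-case regret exponent under LDP. Additive noise of bounded variation always gives an exponent between $2/3$ and $3/4$. For binary outputs, no exponent below one works for all architectures.

**Future Works.** It remains to find the exact exponent of a given architecture, to treat unknown noise laws, and to determine the optimal dependence on $n$ and $H$.

**Limitations.** The algorithm enumerates parameters and assumes exact planning. We do not estimate $N$, which can be very large. The comparisons hold for a fixed noise law as $K$ grows, and the constant in Theorem 4 deteriorates as the jump shrinks. Particular classes, such as linear ones, can be easier than the worst case.

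# Appendix

## A Proof of Lemma 1

A set *crosses* $B$ if it contains some but not all points of $B$. We use the following published result.

**Cutting lemma** (Chernikov et al., 2020, Theorem 3.1 with $r=4$, applied to an o-minimal structure). *For each definable $E$ there is an $N$ with the following property. For any $j>4$ distinct parameters $e$, the space $\mathbb R^p$ is covered by at most $N$ sets, each crossed by at most $j/4$ of the fibers $\{\theta:(\theta,e)\in E\}$.*

Adding a dummy coordinate to $e$ allows repeated fibers. Shrinking the sets turns the cover into a partition without creating crossings.

Consider a finite game. One player chooses a partition of $\Theta$ into at most $N$ cells. The other chooses a level set and receives the $\mu$-mass of the cells that it crosses. Against any rational mixture of level sets, the cutting lemma gives a partition with payoff at most $1/4$. By continuity and the minimax theorem, some random partition has expected payoff at most $1/4$ against every level set.

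Let $\beta_B$ be the probability that $B$ is a cell. Then $\sum_{B\ni\theta}\beta_B=1$ and $\sum_B\beta_B\le N$. Give the missing weight to the empty set, with $g_\emptyset^\pm=0$.

Fix $x$. For nonempty $B$, let $l_B$ and $u_B$ be the minimum and maximum of $f_\theta(x)$ over $B$. The level set at $t$ crosses $B$ exactly when $l_B\le t<u_B$. Hence $p\{l_B\le t<u_B\}\le1/4$ for all $t$.

Let $m$ be the least $t$ with $p\{u_B\le t\}\ge1/4$. For $t<m$,
$$p\{l_B\le t\}\le p\{u_B\le t\}+p\{l_B\le t<u_B\}<1/2 .$$
Thus $p\{l_B\ge m\}\ge1/2$. Define
$$g_B^-=\frac{\mathbf 1\{u_B\le m\}}{4\,p\{B':u_{B'}\le m\}},\qquad g_B^+=\frac{(1-g_B^-)\mathbf 1\{l_B\ge m\}}{4\sum_{B':\,l_{B'}\ge m}p_{B'}(1-g_{B'}^-)} .$$
The last sum is at least $1/2-1/4$, so both denominators are at least one. All the stated properties follow. ∎

## B Proof of Lemma 2

For any trajectory, each value of $Z$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$. The ratio of these bounds is $e^\epsilon$, which proves privacy.

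Condition on the past, the initial state, the choices in line 2, the pair $(i,h)$, and $x=x_{k,h}$. The cell $B$ still has law $\beta_B/N$ and is independent of $y_h^i$. Let $\theta^\star$ be the true parameter for $(i,h)$. Put $t=f_{\theta^\star}(x)$, $m=m_h^i(x)$ and $F=F_{\chi_k}(m,t)$. The mean of the score (2) is
$$\psi_B=(g_B^+-g_B^-)(v(t)-v(m))+(1-g_B^+-g_B^-)\frac\kappa LF.$$

Assumption 1 gives $\frac\kappa L|F|\le\kappa|t-m|\le|v(t)-v(m)|$. By property 1 of Lemma 1, $\psi_B\ge\frac\kappa LF$ whenever $\theta^\star\in B$. By property 2, $\sum_Bp_B\psi_B=\frac\kappa{2L}F$. Therefore, whatever the sign of $F$,
$$\sum_{B\ni\theta^\star}\beta_B\psi_B-\sum_Bp_B\psi_B\ge\frac\kappa{2L}F. \tag{3}$$

Write $\mu=\mu_h^i$ and $\eta=\eta_k$. Since $e^z-1\le z+z^2$ for $|z|\le1$, the update changes $\log\mu(\theta^\star)$ by
$$\eta Z\mathbf 1\{\theta^\star\in B\}-\log\big(1+\mu(B)(e^{\eta Z}-1)\big)\ge\eta Z\big(\mathbf 1\{\theta^\star\in B\}-\mu(B)\big)-\eta^2\mu(B).$$
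By (3), the conditional mean of this change is at least
$$\frac1N\Big(\frac{\tau\kappa}{2L}\eta F-\eta^2\Big).$$

The sum of the $nH$ log-weights of the true parameters starts at $-nH\log|\Theta|$ and is never positive. Average over $(i,h)$, sum over $k$, and use $\tau\ge\epsilon/3$. ∎

## C Proof of Lemma 3

Choose a finite grid $\mathcal G\subset[0,1]$ that is within distance $\zeta=\min\{\alpha/2,\ \phi_\alpha\gamma/(2L\alpha)\}$ of every point.

Fix $m\in\mathcal G$ and a law $\rho$ on $\mathcal G$. Put $q=\rho\{|t-m|\ge\alpha\}$. We claim that
$$\max_{|\chi|\le1}\sum_t\rho(t)\int\chi\,d(\nu_t-\nu_m)=\Big\|\sum_t\rho(t)\nu_t-\nu_m\Big\|_1\ge\phi_\alpha(q-\gamma/\alpha).$$
For $q<\gamma/\alpha$ this is trivial. Otherwise, (1) bounds the norm below by $c_\lambda\alpha^{\lambda/2}(\gamma/\alpha)^{(\lambda-3)/2}q=\phi_\alpha q$.

The vectors $(\int\chi\,d\nu_t)_{t\in\mathcal G}$ with $|\chi|\le1$ form a convex set, which is compact by weak-* compactness. The minimax theorem therefore gives a single $\chi_m$ with
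$$\int\chi_m\,d(\nu_t-\nu_m)\ge\phi_\alpha\big(\mathbf 1\{|t-m|\ge\alpha\}-\gamma/\alpha\big)\qquad\text{for all }t\in\mathcal G.$$

For general $m$, use the function of the nearest grid point. Rounding $m$ and $t$ changes the response by at most $2L\zeta\le\phi_\alpha\gamma/\alpha$. Points at distance at least $2\alpha$ remain at distance at least $\alpha$. ∎

## D Proof of Theorem 1

Privacy follows from Lemma 2. Fix an episode, its past and its initial state. For a trajectory, define the largest prediction error and the largest gap:
$$D=\max_{i,h}|f_h^i(x_h)-m_h^i(x_h)|,\qquad\Gamma=\max_h\Delta_h(x_h).$$
All expectations below are in the true model. Put
$$U=\sum_{\alpha\in\mathcal D}\alpha\,\mathbb P^{\pi^\alpha}(D\ge2\alpha).$$

**Step 1: Value decomposition.** Along any trajectory,
$$\sum_hr_h-\hat V_1(s_1)=\sum_h\big(r_h+\hat V_{h+1}(s_{h+1})-\hat Q_h(x_h)\big)-\sum_h\Delta_h(x_h).$$
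Given $x_h$, the $h$-th bracket has mean at most $HL\sum_i|f_h^i(x_h)-m_h^i(x_h)|$ in absolute value. Hence every policy $\pi$ satisfies
$$\Big|V^\pi-\hat V_1+\mathbb E^\pi\sum_h\Delta_h\Big|\le HL\,\mathbb E^\pi\sum_{i,h}|f_h^i-m_h^i|(x_h)\le W\,\mathbb E^\pi D. \tag{4}$$

**Step 2: Errors that matter are explored.** Suppose $D\ge2\gamma$ and $WD>\Gamma$. Choose $\alpha\in\mathcal D$ with $2\alpha\le D<4\alpha$. Then $\Gamma<4W\alpha$, so $\pi^\alpha$ allows every action of the trajectory. On the event $\{\Gamma\le4W\alpha\}$ we have $\mathbb P^\pi\le|\mathcal A|^H\mathbb P^{\pi^\alpha}$ for every $\pi$. It follows that
$$\mathbb E^\pi(WD-\Gamma)_+\le\Xi:=2W\gamma+4W|\mathcal A|^HU .$$

Applying (4) to an optimal policy gives $V^\star-\hat V_1\le\Xi$. Under $\pi^\alpha$ we have $\Gamma\le4W\alpha$, also when $\alpha=0$. So (4) gives
$$\hat V_1-V^{\pi^\alpha}\le\mathbb E^{\pi^\alpha}[H\Gamma+WD]\le4(H+1)W\alpha+\Xi.$$
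The mean scale is $|\mathcal D|\gamma/2$. Summing over episodes,
$$R_K\le4WK\gamma+2(H+1)W|\mathcal D|K\gamma+8W|\mathcal A|^H\,\mathbb E\sum_kU_k. \tag{5}$$

**Step 3: Explored errors are rare.** At scale $\alpha$, Lemma 3 shows that the responses summed over $(i,h)$ are at least $\phi_\alpha(\mathbf 1\{D\ge2\alpha\}-2nH\gamma/\alpha)$. Our parameters satisfy
$$\frac\gamma{2\alpha}\,\eta_\alpha\phi_\alpha=\frac{c_\lambda}2\sqrt{\Lambda/K}\;\gamma^{\lambda/2-1}\alpha,\qquad\mathbb E\sum_k\eta_k^2=\frac{|\mathcal D|\Lambda}2 .$$
The scale is independent of the past and of the initial state. Lemma 2 therefore gives
$$\frac{c_\lambda}2\sqrt{\Lambda/K}\;\gamma^{\lambda/2-1}\,\mathbb E\sum_k\big(U_k-2nH|\mathcal D|\gamma\big)\le\frac{9LnH}{\kappa\epsilon}|\mathcal D|\Lambda .$$
Since $\gamma^{\lambda/2}\ge\sqrt{\Lambda/K}/\epsilon$,
$$\mathbb E\sum_kU_k\le\Big(2+\frac{18L}{c_\lambda\kappa}\Big)nH|\mathcal D|K\gamma .$$
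Insert this into (5), and use $|\mathcal D|\le1+\log_2K$ and $\gamma\le2(\Lambda/\epsilon^2K)^{1/\lambda}$. ∎

## E Proofs of the Lower Bounds

Constants in this appendix depend only on $d$ and $\nu$.

We first note that some measure $\bar\nu$ satisfies
$$\nu_t\le\bar\nu\quad\text{for all }t,\qquad\bar\nu(\mathcal Y)\le1+L. \tag{6}$$
Indeed, for $t_1<\dots<t_j$, the maximum of the $\nu_{t_i}$ is at most $\nu_{t_1}+\sum_i|\nu_{t_{i+1}}-\nu_{t_i}|$. Let these finite sets increase to a countable dense set, and use continuity in $t$. Write $\varphi_t=d\nu_t/d\bar\nu\in[0,1]$, chosen jointly measurable.

### E.1 The hard instances

Fix $d\ge2$, numbers $w,q,\alpha\in(0,1]$, and $m\in[0,1]$. A *profile* is a measurable $G:\mathbb R\to[0,1]$ that equals $m$ outside $[0,1]$. Suppose that:

- **(P1)** $\big\|\int_0^1u^j(\nu_{G(u)}-\nu_m)\,du\big\|_1\le\omega_0$ for $0\le j<d$.
- **(P2)** One of the sets $\{G\ge m+\alpha\}$ and $\{G\le m-\alpha\}$ has Lebesgue measure at least $q$.

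We describe the first case of (P2). For the second, replace $T$ by $1-T$ and $m+\alpha/2$ by $m-\alpha/2$.

The state $s=(z,u)$ is uniform on $[0,1]^d\times[0,d+1]$, and the reward is $T(y)$. Put $J=\lceil1/(wq)\rceil$. For $\theta\in\{0,1/J,\dots,(J-1)/J\}^d$, let
$$f_\theta(s,0)=m+\alpha/2,\qquad f_\theta(s,1)=G\big((u-\theta\cdot z)/w\big).$$
Add a *null* model, marked by one extra parameter coordinate, with the same $f(s,0)$ and with $f(s,1)=m$. The class has $J^d+1$ members. Below, $\operatorname{avg}_\theta$ averages over the non-null models, and the subscript $\circ$ denotes the null model.

**Proposition 1.** *Put $I=w^2\omega_0^2+w^{d+1}$. On this class, every $\epsilon$-LDP algorithm has worst-case regret at least*
$$c\,\alpha\min\{Kwq,\ 1/(\epsilon^2I)\}.$$

*Proof.* **Step 1: A fixed function correlates with few ridges.** Let $\hat g(\xi)=\int g(u)e^{-2\pi i\xi u}du$, and define the norm
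$$\|g\|_*^2=\int|\hat g(\xi)|^2\,k(\xi)^d\,d\xi,\qquad k(\xi)=\min\{1,\ |\xi|^{-1}+J^{-1}\}.$$
We claim that, for square-integrable $\ell$ and $g$,
$$\operatorname{avg}_\theta\big(\mathbb E_s[\ell(s)\,g(u-\theta\cdot z)]\big)^2\le\|g\|_*^2\;\mathbb E_s\ell^2. \tag{7}$$

For $\xi\ne0$, the functions $e^{2\pi i\xi jz/J}$, $0\le j<J$, are orthogonal on any interval whose length is a multiple of $J/|\xi|$. One such interval contains $[0,1]$ and has length at most $1+J/|\xi|$. By Bessel's inequality and Cauchy–Schwarz, every $\psi\in L^2[0,1]$ satisfies
$$\frac1J\sum_j\Big|\int_0^1\psi(z)e^{2\pi i\xi jz/J}dz\Big|^2\le k(\xi)\|\psi\|_2^2 .$$
The $d$-fold tensor power of this operator has squared norm at most $k(\xi)^d$.

Extend $\ell$ by zero and take its Fourier transform in $u$. The expectation in (7) equals
$$\frac1{d+1}\int\overline{\hat g(\xi)}\int_{[0,1]^d}\hat\ell(z,\xi)\,e^{2\pi i\xi\theta\cdot z}\,dz\,d\xi .$$
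By Minkowski's inequality, its root mean square over $\theta$ is at most
$$\frac1{d+1}\int|\hat g(\xi)|\,k(\xi)^{d/2}\,\|\hat\ell(\cdot,\xi)\|_2\,d\xi.$$
Cauchy–Schwarz and Plancherel's theorem now give (7).

We need two bounds on this norm. Since $d\ge2$ and $k^d\le2^d(\min\{1,|\xi|^{-d}\}+J^{-d})$,
$$\|g\|_*^2\le C\big(\|g\|_1^2+J^{-d}\|g\|_2^2\big). \tag{8}$$
Next, suppose that $|g|\le1$, that $g$ is supported in $[0,w]$, and that $g$ is orthogonal to all polynomials of degree less than $d$. Taylor's formula gives $|\hat g(\xi)|\le w\min\{1,(2\pi w|\xi|)^d\}$. Substituting $\xi=\zeta/w$ and using $J\ge1/w$,
$$\|g\|_*^2\le C\Big(\int|\hat g|^2|\xi|^{-d}d\xi+J^{-d}w\Big)\le Cw^{d+1}. \tag{9}$$

**Step 2: Each message carries little information.** Let $g_y(u)=\varphi_{G(u/w)}(y)-\varphi_m(y)$. On $[0,w]$, split $g_y$ into its orthogonal projection on polynomials of degree less than $d$ and a remainder. The projection is bounded pointwise by
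$$C\sum_{j<d}\Big|\int_0^1u^j\big(\varphi_{G(u)}(y)-\varphi_m(y)\big)du\Big|,$$
and the remainder is bounded by $C$. Apply (8) to the projection and (9) to the remainder. Then (P1) and (6) give
$$\int\|g_y\|_*\,\bar\nu(dy)\le C\sqrt I. \tag{10}$$

Fix the server's history. Let $\pi(s)$ be the probability of action 1, and let $P_\circ$ and $P_\theta$ be the laws of the next message. Let $1+\ell_o(s,y)$ be the density at $o$, relative to $P_\circ$, of the message given the trajectory $(s,1,y)$. Privacy gives $|\ell_o|\le e^\epsilon-1\le2\epsilon$. Since $\int g_y\,\bar\nu(dy)=0$,
$$\frac{dP_\theta}{dP_\circ}(o)-1=\int\mathbb E_s\big[\pi(s)\,\ell_o(s,y)\,g_y(u-\theta\cdot z)\big]\,\bar\nu(dy).$$
By Minkowski's inequality, (7) and (10), the mean square of this quantity over $\theta$ is at most $C\epsilon^2I\,\mathbb E_s\pi$.

Privacy also gives $P_\theta\ge e^{-\epsilon}P_\circ$. Therefore
$$\mathrm{KL}(P_\circ\|P_\theta)\le\chi^2(P_\circ\|P_\theta)\le e^\epsilon\int\Big(\frac{dP_\theta}{dP_\circ}-1\Big)^2dP_\circ.$$
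Let $K_\circ$ be the expected number of plays of action 1 in the null model. The chain rule for the server's transcript gives
$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_\circ\|\mathbb P_\theta)\le C\epsilon^2IK_\circ. \tag{11}$$

**Step 3: Exploring and not exploring are both costly.** The regret in the null model is at least $\kappa\alpha K_\circ/2$. We may therefore assume $K_\circ\le c_1\min\{K,1/(\epsilon^2I)\}$ for a small constant $c_1$.

Choose $O\subseteq\{G\ge m+\alpha\}$ of measure $q$. The set $\mathcal S_\theta=\{s:u-\theta\cdot z\in wO\}$ has probability $wq/(d+1)$. Let
$$X_\theta=\frac1K\sum_k\mathbb E_s[\pi_k(s)\mid s\in\mathcal S_\theta]\in[0,1].$$
This is a function of the server's transcript.

By (8) and $J\ge1/(wq)$, we have $\|\mathbf 1_{wO}\|_*\le Cwq$. So (7) and Jensen's inequality give $\operatorname{avg}_\theta\mathbb E_\circ X_\theta\le C\sqrt{K_\circ/K}$. By (11) and Pinsker's inequality,
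$$\operatorname{avg}_\theta\mathbb E_\theta X_\theta\le C\sqrt{c_1}\le1/2.$$
In model $\theta$, action 0 loses at least $\kappa\alpha/2$ on $\mathcal S_\theta$. Some $\theta$ thus has regret at least $\kappa\alpha Kwq/(4(d+1))$. ∎

### E.2 Proof of Theorem 6

Consider the continuous piecewise linear functions that vanish outside $[0,1]$ and have knots at the multiples of $1/(d+2)$. They form a space of dimension $d+1$. Hence some nonzero member $\psi$ is orthogonal to all polynomials of degree less than $d$. It is a linear combination of $d+3$ ReLU units.

Normalize $\psi$ so that $\max\psi=\max|\psi|=1$. For $\alpha\le1/4$, take $m=1/2$ and $G=1/2+2\alpha\psi$. Then (P2) holds with $q$ equal to the measure of $\{\psi\ge1/2\}$, a positive constant. The null model is the network with zero output weights. Apply Proposition 1 as follows.

1. For any regular channel, take $\alpha=1/4$, $\omega_0=2$ and $w=(\epsilon^2K)^{-1/3}$. Then $I\le5w^2$, and both terms of the minimum are at least $cKw$.
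2. For smooth noise, $\|\varphi(\cdot-t)-\varphi+t\varphi'\|_1\le Ct^2$. The linear term cancels in (P1), so $\omega_0=C\alpha^2$ is valid. Take $\alpha=\frac14(\epsilon^2K)^{-1/4}$ and $w=(\epsilon^2K)^{-1/d}$. Then $\epsilon^2I\le C/K$, and the bound is $c\alpha Kw$.
3. For the Bernoulli channel, $\nu_t$ is affine in $t$, so $\omega_0=0$. Take $\alpha=1/4$ and $w=(\epsilon^2K)^{-1/d}$. The bound is $cKw$.

In each case $J\le CK$, so the class has polynomial size. ∎

### E.3 Proof of Theorem 2

The case $\lambda=3$ is part 1 of Theorem 6. Otherwise choose $\lambda'$ with $\lambda<\lambda'<\lambda(\nu)$, and choose $d\ge2$ with $1/\lambda'+1/d\le1/\lambda$.

**A well-masked mixture.** Since $\lambda'$ is not admissible, there are tuples $(\alpha,q,m,\rho)$ as in Definition 1 for which the ratio $q\omega_0^2/(q\alpha)^{\lambda'}$ is arbitrarily small. Here $\omega_0=\|\sum_t\rho(t)\nu_t-\nu_m\|_1$.

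Given $\sigma\in(0,1)$, choose a tuple with ratio at most $\sigma^{\lambda'-3}$. Replace $\rho$ by $\sigma\rho+(1-\sigma)\delta_m$, which multiplies both $q$ and $\omega_0$ by $\sigma$. In this way we obtain tuples with $\gamma:=q\alpha$ arbitrarily small and
$$q\omega_0^2\le\gamma^{\lambda'}.$$

**A profile of bounded complexity.** The law $\rho$ may have many atoms, while the architecture must stay fixed. Choose distinct points $u_1(0),\dots,u_d(0)\in(0,1)$ and put $c_j=\sum_iu_i(0)^j$. Consider the system
$$\sum_{i=1}^du_i'(t)\,u_i(t)^j=c_j,\qquad0\le j<d.$$
Its coefficient matrix is an invertible Vandermonde matrix near $t=0$. So it has a smooth local solution, and $u_i'(0)=1$.

Choose $t_0>0$, depending only on $d$, such that the $u_i$ are increasing on $[0,t_0]$ and have disjoint ranges inside $(0,1)$. The total length of these ranges is $dt_0\le1$.

For $0<t<t_0$, let $G(u_i(t))$ be the $(t/t_0)$-quantile of $\rho$. Put $G=m$ elsewhere. A change of variables gives
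$$\int_0^1u^j(\nu_{G(u)}-\nu_m)\,du=c_jt_0\Big(\sum_t\rho(t)\nu_t-\nu_m\Big).$$
Since $c_jt_0\le1$, condition (P1) holds. The same change of variables shows that (P2) holds with $dt_0q/2$ in place of $q$.

The profile is monotone on each of $2d+1$ intervals that partition $\mathbb R$. So every level set in $\theta$ is a union of at most $2d+1$ slabs, possibly together with the null parameter. One semialgebraic architecture, depending only on $d$, describes all such sets.

**The rate.** Take $w=\gamma^{\lambda'/d}$ and $K=\lceil\gamma^{-\lambda'}/\epsilon^2\rceil$. Then $I\le2\gamma^{\lambda'}/q$, so $\alpha/(\epsilon^2I)\ge K\gamma/4$. Proposition 1 gives regret at least
$$cKw\gamma\ge cK(\epsilon^2K)^{-1/\lambda'-1/d}\ge cK(\epsilon^2K)^{-1/\lambda}.$$
Also $J\le C/(w\gamma)\le CK$. Letting $\gamma\to0$ gives infinitely many values of $K$. ∎

## F Proofs of Theorems 3, 4 and 5

We use two observations.

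- If some test has $F_\chi(m,t)\ge c|t-m|^\beta$, then $\omega(\alpha,q)\ge cq\alpha^\beta$. Hence $\max\{3,2\beta\}$ is admissible.
- If $\|\nu_{1/2+\alpha}+\nu_{1/2-\alpha}-2\nu_{1/2}\|_1=O(\alpha^\beta)$, then $\omega(\alpha,1)=O(\alpha^\beta)$. Hence $\lambda(\nu)\ge2\beta$.

For additive noise we take $\chi_m(y)=\chi(y-m)$. The response is then $F(u)=\mathbb E[\chi(\xi+u)-\chi(\xi)]$, where $u=t-m\in[-1,1]$.

**Proof of Theorem 3.** Choose $\sigma\in(0,1]$ with $\mathbb Ee^{i\sigma\xi}=re^{i\vartheta}$ and $r>0$. The function $\chi(y)=-\cos(\sigma y-\vartheta)$ has response $r(1-\cos\sigma u)\ge cu^2$. For a smooth density, the second difference is $O(\alpha^2)$ in $L^1$. ∎

**Proof of Theorem 4.** Suppose $\varphi$ jumps at $y_0$. The function $\mathbf 1\{y>y_0\}$ has response
$$\int_{y_0-u}^{y_0}\varphi=c_1u+c_2|u|+o(|u|),\qquad c_2=\tfrac12\big(\varphi(y_0-)-\varphi(y_0+)\big)\ne0.$$
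The logistic function has response $c_3u+o(|u|)$ with $c_3>0$. So a linear combination of the two has response $|u|+o(|u|)$. After adding a large multiple of the cosine test, the response is at least $|u|/2$ on all of $[-1,1]$. Divide the resulting bounded function by its supremum norm. ∎

**Proof of Theorem 5.**

1. The test $\mathbf 1\{|y|>1\}$ has response at least $c|u|^\beta$. In the second difference, the points within $2\alpha$ of $\pm1$ contribute $O(\alpha^\beta)$. The other points contribute $O\big(\alpha^2\int_{|y|\le1-\alpha}|\varphi''|\big)=O(\alpha^\beta)$.
2. We have $(\nu_0+\nu_1)/2=\nu_{1/2}$, so $\omega(1/2,1)=0$.
3. The test $(y_1-m)(y_2-m)$ has response $(t-m)^2$. Since $\nu_t$ is quadratic in $t$, its second difference is $O(\alpha^2)$. ∎

## G Proof of Theorem 7

### G.1 Part (a)

Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We always have $\mathsf h^2(\nu_t,\nu_m)\le L|t-m|$. With finite Fisher information, we also have $\mathsf h^2(\nu_t,\nu_m)\le C(t-m)^2$. So Theorems 3 and 4 provide a test with
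$$F_\chi(m,t)\ge c\,\mathsf h^2(\nu_t,\nu_m).$$
Use this test in every episode, with $\eta=\sqrt{\Lambda/K}$.

Fix an episode and its initial state. Let $\hat M$ be the model given by the predictions. For each candidate model $M\in\Theta^{nH}$, with functions $f_h^{i,M}$, fix an optimal policy $\pi_M$. Define
$$e^M_{i,h}(x)=\mathsf h^2\big(\nu_{f_h^{i,M}(x)},\nu_{m_h^i(x)}\big),\qquad\mathcal E(M,\pi)=\mathbb E^{M,\pi}\sum_{i,h}e^M_{i,h}(x_h).$$
For the true model $M^\star$ and any choice of policies, Lemma 2 gives
$$\mathbb E\sum_k\mathcal E_k(M^\star,\pi_k)\le K\sigma^2,\qquad\sigma^2:=CnH\sqrt{\Lambda/K}/\epsilon. \tag{12}$$

**Comparing two models.** Replace $M$ by $\hat M$ one stage at a time. The triangle inequality shows that the two trajectory laws under $\pi$ are at Hellinger distance at most $\sqrt{H\mathcal E(M,\pi)}$. Since $e^M_{i,h}\le2$, the triangle inequality in $L^2$ then gives
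$$\mathbb E^{\hat M,\pi}e^M_{i,h}\le9H\,\mathcal E(M,\pi). \tag{13}$$
Total rewards lie in $[0,H]$ and $\|P-P'\|_1\le2\mathsf h(P,P')$. Making the replacements in the two possible orders gives
$$|V_M^\pi-V_{\hat M}^\pi|\le H\sqrt{H\mathcal E(M,\pi)},\qquad|V_M^\pi-V_{\hat M}^\pi|\le H\sum_{i,h}\mathbb E^{\hat M,\pi}\sqrt{e^M_{i,h}}. \tag{14}$$

**Decoupling.** Let $M$ and $M'$ be independent draws from any prior. Put $\bar{\mathcal E}=\mathbb E\,\mathcal E(M,\pi_{M'})$.

By the last sentence of Lemma 1, $e^M_{i,h}$ depends only on agent $i$'s neighborhood. By (6), the law of that neighborhood's states and actions at stage $h$ is dominated, for all policies, by a single measure of mass at most $C_0=((1+L)A)^b$. For $h=1$ this holds because the initial state is fixed.

Let $o_M\le1$ be the density of this law under $(\hat M,\pi_M)$, and let $\bar o=\mathbb E\,o_M$. Cauchy–Schwarz and (13) give
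$$\mathbb E\int o_M\sqrt{e^M_{i,h}}\le\Big(\mathbb E\int\frac{o_M^2}{\bar o}\Big)^{1/2}\Big(\mathbb E\int\bar o\,e^M_{i,h}\Big)^{1/2}\le3\sqrt{C_0H\bar{\mathcal E}}.$$
Combining this with (14),
$$\mathbb E\big[V_M^{\pi_M}-V_M^{\pi_{M'}}\big]=\mathbb E\big[V_M^{\pi_M}-V_{\hat M}^{\pi_M}\big]+\mathbb E\big[V_{\hat M}^{\pi_{M'}}-V_M^{\pi_{M'}}\big]\le W'\sqrt{\bar{\mathcal E}},$$
where $W'=4nH^{5/2}\sqrt{C_0}$.

**Choosing the policy.** We have $\sqrt{\bar{\mathcal E}}\le\sigma/2+\bar{\mathcal E}/(2\sigma)$. The finite minimax theorem therefore gives a law $P$ on the policies $\{\pi_{M'}\}$ such that, for every $M$,
$$\mathbb E_{\pi\sim P}\big[V_M^{\pi_M}-V_M^\pi\big]\le\frac{W'}2\Big(\sigma+\frac{\mathbb E_{\pi\sim P}\,\mathcal E(M,\pi)}\sigma\Big).$$
The law $P$ solves a finite linear program, so it can be chosen measurably in the initial state. The agents compute it and sample from it with their shared seed. The server does not need to know the outcome.

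By (12), $R_K\le W'K\sigma$. Substituting $\Lambda=nHN'$ proves (a). ∎

### G.2 Part (b)

Put $C_1=(e^{\epsilon_0}A)^b$ and $\gamma=(C_1nH)^{2/3}(\Lambda/\epsilon^2K)^{1/3}$. The claim is that $R_K\le CHK\gamma$, so we may assume $\gamma\le1$.

With probability $\gamma$, the agents play the uniform policy, with the test of Theorem 4 and $\eta=\sqrt{\Lambda/(\gamma K)}\le1$. Otherwise they play the greedy policy $\pi^0$, with $\eta=0$.

Let $Y_k$ be the expectation of $\sum_{i,h}|f_h^i-m_h^i|(x_h)$ under the uniform policy in episode $k$. Lemma 2 gives
$$\mathbb E\sum_kY_k\le CnH\sqrt{\Lambda K/\gamma}\,/\epsilon.$$

After stage 1, the law of a neighborhood's states is a mixture of products of at most $b$ laws $\nu_t$. Any such product is at most $e^{b\epsilon_0}$ times any other. So, at every stage, the law of the neighborhood's states and actions under any policy is at most $C_1$ times its law under the uniform policy.

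By the first inequality in (4), the greedy policy loses at most $2HLC_1Y_k$. Therefore
$$R_K\le\gamma HK+CC_1nH^2\sqrt{\Lambda K/\gamma}\,/\epsilon\le CHK\gamma .$$
This proves (b). ∎
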